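# Minimax Regret for Online Learning with Hints and Convex Movement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In online linear optimization with hints and movement costs, the learner sees a vector that is usually correlated with the next cost, and pays for every change of position. Bhaskara, Cutkosky, Kumar, and Purohit found the exponent of $T$ in the regret when moving a distance $y$ costs $\gamma y^{1+\epsilon}$. We determine the minimax regret up to absolute constants for *every convex* movement cost. The characterization is joint in the horizon, the number of bad hints, and the accuracy of their directions and lengths, and it excludes only nearly exact hints. For fixed parameters it removes all superfluous logarithmic factors from the earlier bounds, and for growing parameters the gain can be polynomial. Our algorithm is deterministic and takes only the movement cost as input. Our lower bounds hold even if all hints are revealed in advance.

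## 1 Introduction

In online linear optimization (OLO), an algorithm repeatedly picks a point $x_t$ in the unit ball and then pays $\langle c_t,x_t\rangle$ for an adversarial cost vector $c_t$. Its regret after $T$ rounds is its total payment minus that of the best fixed point. The optimal regret is $\Theta(\sqrt T)$ [1, 18].

Side information can lower this considerably. If a hint with correlation $\alpha$ with $c_t$ precedes every round, the regret becomes logarithmic [7, 12]. If $B$ of the hints are bad, regret $O(\sqrt{B\log T/\alpha}+\log T/\alpha)$ is still possible [2, 3]. These algorithms take a step against each hint, and so they move a great deal.

**Movement costs.** Bhaskara et al. [5] asked how much of this advantage remains when the algorithm also pays $\gamma\|x_{t+1}-x_t\|^{1+\epsilon}$. They showed that the regret has exponent $\frac1{2+\epsilon}$ in $T$ if hints give only a direction, and $\max\{0,\frac{1-\epsilon}2\}$ if they also give a length. To our knowledge these are still the best bounds for the problem. Later work on movement costs treats comparator adaptivity, time-varying penalties, and strongly convex losses, without such hints [14, 16, 17].

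Several questions remain after [5]. Its upper and lower bounds differ by logarithmic factors. Its lower bounds do not involve the accuracy of the hints or the number of bad ones. Adapting to unknown hint quality costs a further factor of $\log\log T$ with randomization, or $\log T$ without. Finally, only power-law movement costs are covered.

**Our results.** We allow any convex movement cost $\psi(\|x_{t+1}-x_t\|)$. We prove an upper bound (Theorem 3.6) and a lower bound (Theorem 4.6) whose ratio is an absolute constant, independent even of $\psi$. For power costs with all parameters other than $T$ and $B$ fixed, the comparison is as follows.

| Hints | Expected regret in [5], omitting a factor $\log\log T$ | Minimax regret |
|---|---|---|
| Direction | $T^{\frac1{2+\epsilon}}(\log T)^{\frac{1+\epsilon}{2+\epsilon}}+\sqrt{B\log T}$ | $\Theta(T^{\frac1{2+\epsilon}}+\sqrt B)$ |
| Direction and length, $\epsilon<1$ | $T^{\frac{1-\epsilon}2}(\log T)^{\frac{1+\epsilon}2}+\sqrt{B\log T}$ | $\Theta(T^{\frac{1-\epsilon}2}+\sqrt B)$ |
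| Direction and length, $\epsilon\ge1$ | $\log T+\sqrt{B\log T}$ | $\Theta(\log T+\sqrt B)$ |

Corollary 3.7 gives the dependence on all parameters, and here the improvement can be polynomial. With length hints, quadratic movement, $\gamma=T^{1/4}$, and $B=\sqrt T$, the bound of [5] exceeds $\sqrt T$, while the minimax regret is $\Theta(T^{1/4})$. The corollary also shows how accurate a length hint must be. For $\epsilon>0$, it improves on a purely directional hint exactly when it overestimates the squared length by a factor $o(T^{\epsilon/(2+\epsilon)})$.

The upper bounds come from a single deterministic algorithm, so they hold against adaptive adversaries. It is not told $T$, $B$, the accuracy of the hints, or whether their lengths mean anything. The lower bounds hold in the plane, for randomized algorithms that see the entire hint sequence in advance. Thus lookahead, which is valuable with exact predictions [15], gains at most a constant factor with weak hints.

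## 2 Preliminaries

In round $t$ the algorithm receives a hint $h_t$, plays $x_t$, and observes $c_t$. All three lie in the Euclidean unit ball of $\mathbb R^d$. The movement cost is a known convex function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. The regret is

$$\mathcal R_T=\sum_{t=1}^T\langle c_t,x_t\rangle+\Big\|\sum_{t=1}^Tc_t\Big\|+\sum_{t=1}^{T-1}\psi(\|x_{t+1}-x_t\|).$$

The function $\psi$ is continuous, and both $\psi(y)$ and $\psi(y)/y$ are nondecreasing. We write $[y]_+=\max\{y,0\}$. From here on, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

Let $\alpha\in(0,1]$ and $\beta\in[\alpha^2,\infty]$. Put $\ell(s)=\min\{1,\sqrt\beta\,s\}$, with $\ell\equiv1$ if $\beta=\infty$. Round $t$ is *good* if

$$\langle c_t,h_t\rangle\ge\alpha\|c_t\|^2\quad\text{and}\quad\|h_t\|\le\ell(\|c_t\|),$$

and *bad* otherwise. For finite $\beta$ this is the length-hint condition of [5, Theorem 3.7], where $h_t$ is the hinted length times the hinted direction. For $\beta=\infty$ and unit hints it is the directional condition of [5, Theorem 3.5]. Given an integer $0\le B\le T$, a sequence of $T$ rounds is *admissible* if at most $B$ rounds are bad.

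Our bounds use two critical radii:

$$\rho(n,a)=\inf\{r>0:\ n\,\psi(a/r)\le r\},$$

$$M=\inf\Big\{r>0:\ \psi\Big(\frac{\ell(s)}{\alpha r}\Big)\le\max\Big\{\frac{s^2}r,\frac rT\Big\}\ \text{ for all }s\in[0,1]\Big\}.$$

Since $r\psi(a/r)$ is continuous and nonincreasing in $r$, each condition holds at $r>0$ exactly when $r$ is at least the corresponding radius.

To interpret $M$, consider an algorithm aiming for regret $r$ that faces a cost of length $s$. A step of length $\ell(s)/(\alpha r)$ against the hint earns about $s^2/r$. The price of this step must be covered either by those earnings or by the per-round allowance $r/T$.

We will show that the minimax regret has the order of $\min\{R_0,R_1\}$, where

$$R_0=\sqrt T+\min\{T,\rho(T,1)\},\qquad R_1=\frac{\log(2+\alpha^2T)}\alpha+\sqrt{\frac B\alpha}+\rho\Big(B,\frac1\alpha\Big)+M .$$

These are the rates for ignoring the hints and for following them, respectively.

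## 3 Algorithm

As in [2, 5, 7], we keep a base point $\bar x_t$ and use its distance from the boundary to step against the hint. Our base point is the gradient of the potential $\sqrt{\|\theta\|^2+V}$ from the minimax analysis of [1]. The weight of the hint is learned by a one-dimensional algorithm, an idea from [6] (see also [4]). That algorithm handles the movement cost by a proximal step, as in [9].

The main new ingredient is the treatment of rounds in which the desired step might leave the ball. In such a round we ignore the hint, enlarge $V$, and charge the loss to the weight learner. The charge to a fixed weight $w$ totals only $O(w\log T)$, which keeps the logarithm separate from all other terms.

The regularization $r_t$ is tuned to the accumulated excess cost, in the spirit of [8]. It grows by at most $\|c_t\|$ per round. This avoids restarts, whose jumps could be very expensive under $\psi$.

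---

**Algorithm 1** OLO with hints and movement cost $\psi$.

Let $\delta=\max\{y\in(0,1]:\psi(y)\le1\}$. Set $r_1=12/\delta$, $\theta_1=0$, and $Q_1=v_1=E_0=0$.

**for** $t=1,2,\dots$ **do**

1. Set $V_t=r_t^2+Q_t$, $\ \Phi_t=\sqrt{\|\theta_t\|^2+V_t}$, and $\bar x_t=\theta_t/\Phi_t$.
2. Receive $h_t$. If $v_t\le V_t/(2\Phi_t)$, the round is *active* and $\tilde h_t=h_t$. Otherwise it is *passive* and $\tilde h_t=0$.
3. Let $m_t(w)=\frac23\psi(3w\|\tilde h_t\|/\Phi_t)$ and $w_t=\operatorname{argmin}_{w\ge0}\big\{m_t(w)+\frac{(w-v_t)^2}{2r_t}\big\}$.
4. Play $x_t=\bar x_t-y_t$, where $y_t=w_t\tilde h_t/\Phi_t$. Receive $c_t$ and set $\theta_{t+1}=\theta_t-c_t$.
5. If active, set $g_t=-\langle c_t,h_t\rangle/\Phi_t$ and $Q_{t+1}=Q_t$. If passive, set $g_t=4\|c_t\|^2/V_t$ and $Q_{t+1}=Q_t+\|c_t\|^2$.
6. Let $v_{t+1}$ be the projection of $w_t-r_tg_t$ onto $[0,r_t]$.
7. With $k_t=\frac13\psi(12\|c_t\|/\Phi_t)$, set $\Delta_t=\frac{\|c_t\|^2}{\Phi_t}-\langle c_t,y_t\rangle+k_t+m_t(w_t)$ and $E_t=E_{t-1}+\Delta_t$.
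8. Set $r_{t+1}=r_t+\|c_t\|$ if $E_t>r_t$, and $r_{t+1}=r_t$ otherwise.

---

A round takes $O(d)$ operations and one scalar convex minimization. We will repeatedly use that $r_t$ is nondecreasing, that $\Phi_t\ge\sqrt{V_t}\ge r_t\ge12$, and that $0\le v_t\le r_t$.

### 3.1 Basic properties

We begin by checking feasibility and showing that $E_T$ accounts for the regret.

**Lemma 3.1.** *Algorithm 1 satisfies:*

1. $\|\bar x_t\|+\|y_t\|\le1$ *for all* $t$.
2. $\sum_{t<T}\psi(\|x_{t+1}-x_t\|)\le\sum_{t\le T}(k_t+m_t(w_t))$.
3. $\mathcal R_T\le r_{T+1}+E_T$.

*Proof.* 1. In a passive round $y_t=0$. In an active round $w_t\le v_t$, because $m_t$ is nondecreasing. Hence

$$\|y_t\|\le\frac{V_t}{2\Phi_t^2}=\frac{1-\|\bar x_t\|^2}2\le1-\|\bar x_t\|.$$

2. Let $z_t=(\theta_t,r_t,\sqrt{Q_t})\in\mathbb R^{d+2}$, so that $\|z_t\|=\Phi_t$. Each of its three components changes by at most $\|c_t\|$ in round $t$. Therefore

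$$\|\bar x_{t+1}-\bar x_t\|\le\Big\|\frac{z_{t+1}}{\|z_{t+1}\|}-\frac{z_t}{\|z_t\|}\Big\|\le\frac{2\|z_{t+1}-z_t\|}{\|z_t\|}\le\frac{4\|c_t\|}{\Phi_t}.$$

By convexity, $\psi(\|x_{t+1}-x_t\|)\le k_t+\frac13\psi(3\|y_t\|)+\frac13\psi(3\|y_{t+1}\|)$. Sum over $t$, noting that $m_t(w_t)=\frac23\psi(3\|y_t\|)$.

3. The triangle inequality and concavity of the square root give

$$\Phi_{t+1}-(r_{t+1}-r_t)\le\sqrt{\Phi_t^2-2\langle c_t,\theta_t\rangle+2\|c_t\|^2}\le\Phi_t-\langle c_t,\bar x_t\rangle+\frac{\|c_t\|^2}{\Phi_t}.$$

Since $\Phi_1=r_1$ and $\Phi_{T+1}\ge\|\sum_tc_t\|$, summing yields

$$\sum_t\langle c_t,\bar x_t\rangle+\Big\|\sum_tc_t\Big\|\le r_{T+1}+\sum_t\frac{\|c_t\|^2}{\Phi_t}.$$

Subtract $\sum_t\langle c_t,y_t\rangle$ from both sides and add part 2. □

### 3.2 Learning the weight of the hint

Because its step size never decreases, the weight learner has a guarantee on every interval.

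**Lemma 3.2.** *For $i\le j$ and $0\le w\le r_i$,*

$$\sum_{t=i}^j\big(g_tw_t+m_t(w_t)\big)\le\frac{(v_i-w)^2}{2r_i}+\sum_{t=i}^j\Big(g_tw+m_t(w)+\frac{r_tg_t^2}2\Big).$$

*Proof.* Strong convexity of the objective in step 3 gives

$$m_t(w_t)-m_t(w)\le\frac{(v_t-w)^2-(w_t-w)^2}{2r_t}.$$

Since $w\in[0,r_t]$, the projection in step 6 gives

$$g_t(w_t-w)\le\frac{(w_t-w)^2-(v_{t+1}-w)^2}{2r_t}+\frac{r_tg_t^2}2.$$

Add the two inequalities and telescope, using $r_{t+1}\ge r_t$. □

For a radius $r>0$ and a hint scale $a\ge0$, define

$$F_t(r,a)=\Big[\psi\Big(\frac{12\max\{\|c_t\|,a\|h_t\|\}}r\Big)-\frac{\|c_t\|^2}r\Big]_++\frac{4\big[\|c_t\|^2-a\langle c_t,h_t\rangle\big]_+}r .$$

The first term is the movement that the hint does not pay for, and the second is the shortfall in correlation. Both are nonincreasing in $r$. Let $S_T=\sum_{t\le T}\|c_t\|^2$.

**Lemma 3.3.** *If $i\le j\le T$, $\ 0<r\le r_i$, and $0\le4a\le r$, then*

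$$\sum_{t=i}^j\Delta_t\le r_i+32a\log\Big(1+\frac{S_T}{r^2}\Big)+\sum_{t=i}^jF_t(r,a).$$

*Proof.* In an active round,

$$\Delta_t=\|c_t\|^2/\Phi_t+k_t+\big(g_tw_t+m_t(w_t)\big).$$

In a passive round $m_t\equiv0$ and $w_t=v_t>V_t/(2\Phi_t)$. Thus $g_tw_t\ge2\|c_t\|^2/\Phi_t$, and

$$\Delta_t\le-\|c_t\|^2/\Phi_t+k_t+\big(g_tw_t+m_t(w_t)\big).$$

Apply Lemma 3.2 with $w=4a$. Its initial term is at most $r_i/2$. In every round,

$$k_t+m_t(4a)\le\psi\big(12\max\{\|c_t\|,a\|h_t\|\}/\Phi_t\big).$$

An active round has $r_tg_t^2\le\|c_t\|^2/\Phi_t$, so it contributes at most

$$\frac{\frac32\|c_t\|^2-4a\langle c_t,h_t\rangle}{\Phi_t}+k_t+m_t(4a)\le F_t(\Phi_t,a)\le F_t(r,a).$$

A passive round contributes at most

$$k_t-\frac{\|c_t\|^2}{\Phi_t}+4ag_t+\frac{r_tg_t^2}2\le F_t(r,a)+\frac{16a\|c_t\|^2}{V_t}+\frac{8\|c_t\|^2}{V_t^{3/2}}.$$

In passive rounds, $\|c_t\|^2=Q_{t+1}-Q_t$ and $V_t\ge r_i^2-1+Q_{t+1}$. The latter is at least $(r^2+Q_{t+1})/2$ and at least $143+Q_{t+1}$. So the last two terms sum to at most

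$$\int_0^{S_T}\frac{32a\,dq}{r^2+q}+\int_0^\infty\frac{8\,dq}{(143+q)^{3/2}}\le32a\log\Big(1+\frac{S_T}{r^2}\Big)+2.$$

Finally, $2\le r_i/2$. □

### 3.3 Selecting $r$ online

Although $r_t$ grows slowly, it keeps pace with the excess cost.

**Lemma 3.4.** $E_t\le2r_{t+1}$ *for all* $t\ge0$.

*Proof.* Let $i-1$ be the largest $\tau\le t$ for which $\tau=0$ or $E_\tau\le r_\tau$. Then $E_{i-1}\le r_i$, which settles the case $i=t+1$. Otherwise, step 8 gives $r_{t+1}-r_i=\sum_{\tau=i}^t\|c_\tau\|$. Moreover,

$$F_\tau(r_i,0)\le\psi(\delta\|c_\tau\|)+\|c_\tau\|/3\le2\|c_\tau\|.$$

Lemma 3.3 with $a=0$ and $r=r_i$ now yields $E_t\le E_{i-1}+r_i+2(r_{t+1}-r_i)\le2r_{t+1}$. □

This leads to a bound that makes no assumption on the hints and competes with the best $r$ and $a$ in hindsight.

**Theorem 3.5.** *On every sequence and for every $T$, Algorithm 1 has $\mathcal R_T\le5T$. Moreover, for all $r>0$ and $0\le a\le r/4$,*

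$$\mathcal R_T\le120\min\Big\{T,\frac1\delta\Big\}+10r+96a\log\Big(1+\frac{S_T}{r^2}\Big)+3\sum_{t=1}^TF_t(r,a).$$

*Proof.* In every round $g_tw_t\ge-\|y_t\|\ge-1$, $\ r_tg_t^2/2\le1$, and $k_t\le1$. Lemma 3.2 with $i=1$ and $w=0$ therefore gives $\sum_tm_t(w_t)\le2T$. By Lemma 3.1(2) the movement cost is at most $3T$, so $\mathcal R_T\le5T$. This also proves the second claim when $T\le1/\delta$.

For the remaining case, put $\hat r=\max\{r,r_1\}$ and $G=32a\log(1+S_T/r^2)+\sum_{t\le T}F_t(r,a)$. We claim that $r_{T+1}\le3\hat r+4+G$. We may assume $r_{T+1}>\hat r+1$.

Let $i$ be the first index with $r_i\ge\hat r$, so that $r_i\le\hat r+1$. Let $j\le T$ be the last round in which the radius increases. Then $j\ge i$ and $r_j<E_j$. By Lemmas 3.3 and 3.4,

$$r_{T+1}\le E_j+1\le E_{i-1}+r_i+G+1\le3r_i+G+1\le3\hat r+4+G.$$

Lemmas 3.1(3) and 3.4 now give $\mathcal R_T\le3r_{T+1}\le10\hat r+3G$, since $\hat r\ge12$. It remains to use $\hat r\le r+12/\delta$. □

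### 3.4 Regret with and without length hints

Both kinds of hints are handled by a choice of $r$ and $a$ in the analysis.

**Theorem 3.6.** *Simultaneously for all $T$, $B$, $\alpha\in(0,1]$, and $\beta\in[\alpha^2,\infty]$, Algorithm 1 has regret $O(\min\{R_0,R_1\})$ on every admissible sequence.*

*Proof.* We first bound $\nu=\min\{T,1/\delta\}$. If $1<r<\nu$, then $\psi(1/r)>1>\max\{1/r,r/T\}$. Hence $r<\rho(T,1)$. Taking $s=1$ and using $\ell(1)\ge\alpha$, we also get $r<M$. It follows that $\nu\le\max\{1,\rho(T,1)\}$ and $\nu\le\max\{1,M\}$.

Apply Theorem 3.5 with $a=0$ and $r=12\max\{\sqrt T,\rho(T,1)\}$. Then $\sum_tF_t(r,0)\le T\psi(12/r)+4T/r\le r$, so $\mathcal R_T=O(r)$. Together with $\mathcal R_T\le5T$, this gives $\mathcal R_T=O(R_0)$.

Next take $a=1/\alpha$ and $r=144\bar r$, where

$$\bar r=\max\{1/\alpha,\ \sqrt{B/\alpha},\ \rho(B,1/\alpha),\ M\}=O(R_1).$$

The bad rounds contribute at most $B\psi(1/(\alpha\bar r))+8B/(\alpha r)\le2\bar r$ to $\sum_tF_t(r,a)$.

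In a good round with $\|c_t\|=s$, the second term of $F_t$ vanishes, and $s\le\|h_t\|/\alpha\le\ell(s)/\alpha$. Since $\ell(s)/12\le\ell(s/12)$ and $\bar r\ge M$,

$$\psi\Big(\frac{12\ell(s)}{\alpha r}\Big)\le\psi\Big(\frac{\ell(s/12)}{\alpha\bar r}\Big)\le\max\Big\{\frac{s^2}r,\frac{\bar r}T\Big\}.$$

So $F_t(r,a)\le\bar r/T$ in good rounds, and $\sum_tF_t(r,a)\le3\bar r$. As $S_T/r^2\le\alpha^2T$, Theorem 3.5 gives $\mathcal R_T=O(R_1)$. □

For the movement costs of [5], the radii have closed forms.

**Corollary 3.7.** *Let $\psi(y)=\gamma y^{1+\epsilon}$ with $\gamma>0$ and $\epsilon\ge0$, and let $\beta\ge1$. Then Theorem 3.6 holds with $R_0=\sqrt T+\min\{T,(\gamma T)^{\frac1{2+\epsilon}}\}$ and*

$$R_1=\frac{\log(2+\alpha^2T)}\alpha+\sqrt{\frac B\alpha}+\Big(\frac{\gamma B}{\alpha^{1+\epsilon}}\Big)^{\frac1{2+\epsilon}}+\min\Big\{\Big(\frac{\gamma T}{\alpha^{1+\epsilon}}\Big)^{\frac1{2+\epsilon}},\ \Lambda\Big\},$$

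*where $\Lambda=\infty$ if $\beta=\infty$, and otherwise*

$$\Lambda=\begin{cases}\gamma\,(\sqrt\beta/\alpha)^{1+\epsilon}\,T^{\frac{1-\epsilon}2}&\text{if }\epsilon\le1,\\[2pt] (\gamma\beta/\alpha^{1+\epsilon})^{1/\epsilon}&\text{if }\epsilon\ge1.\end{cases}$$

*Proof.* Directly from the definition, $\rho(n,a)=(\gamma na^{1+\epsilon})^{1/(2+\epsilon)}$. The condition defining $M$ reads $\gamma\alpha^{-1-\epsilon}r^{-\epsilon}H\le1$, where

$$H=\max_{s\in[0,1]}\frac{\ell(s)^{1+\epsilon}}{\max\{s^2,r^2/T\}}.$$

If $\beta=\infty$, then $H=T/r^2$. Suppose $\beta$ is finite. For $\epsilon\le1$ the maximum is attained at $s=\min\{r/\sqrt T,1/\sqrt\beta\}$, giving $H=(T/r^2)\min\{1,r\sqrt{\beta/T}\}^{1+\epsilon}$. For $\epsilon\ge1$ it is attained at $s=1/\sqrt\beta$, giving $H=\min\{\beta,T/r^2\}$. Solving for $r$ gives $M=\min\{\rho(T,1/\alpha),\Lambda\}$ in each case. □

In both ranges of $\epsilon$, we have $\Lambda<\rho(T,1/\alpha)$ exactly when $\beta<T/\rho(T,1/\alpha)^2$. For fixed $\alpha$ and $\gamma$, this is the threshold $T^{\epsilon/(2+\epsilon)}$ from the introduction.

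## 4 Lower bounds

We now show that every term in these bounds is needed. Fix $d\ge2$, $\psi$, $T$, $B$, $\alpha$, and $\beta$. Let $\mathcal V$ be the minimax expected regret over admissible sequences, for randomized algorithms that know all parameters and receive all $T$ hints before the first round.

By Yao's principle, it suffices to fix the hints, draw random costs that are always admissible, and consider deterministic algorithms. Let $e_1,e_2$ be orthonormal, and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A construction with fewer than $T$ rounds is padded with $c_t=0$, using $h_t=0$ if $\beta<\infty$ and $h_t=e_1$ if $\beta=\infty$. These rounds are good and cannot lower the regret. When $\beta=\infty$, all our hints are unit vectors.

Until Theorem 4.6 we assume $\alpha\le1/2$ and $\beta\ge1$. We start with two elementary facts.

**Lemma 4.1.**

1. *If $\mu\ge0$ and $\psi(z)\ge\mu z$ for some $z>0$, then $\psi(y)-\mu y\ge-\mu z$ for all $y\ge0$.*
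2. *If $X$ is a sum of independent symmetric variables in $[-1,1]$ and $\mathbb EX^2\ge1$, then $\mathbb E|X|\ge\frac12\sqrt{\mathbb EX^2}$.*

*Proof.* 1. For $y\le z$ use $\psi\ge0$. For $y>z$ use $\psi(y)/y\ge\psi(z)/z\ge\mu$.

2. We have $\mathbb EX^4\le3(\mathbb EX^2)^2+\mathbb EX^2\le4(\mathbb EX^2)^2$. Combine this with Hölder's inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$. □

The lower bounds of [5] use costs that are either short or rarely nonzero. We keep both devices. We add noise orthogonal to the hint, which captures $\alpha$ and $\beta$, and we make the hints alternate, which defeats lookahead.

**Lemma 4.2.** *Let $n\le T$ be a positive even integer, $0<s\le\lambda\le1$, $\ 1/n\le q\le1$, and $R=s\sqrt{qn}$. Suppose $r\psi(\lambda/(\alpha r))\ge qs^2$ for some $r\ge2R$. With $\phi=\alpha s/\lambda$ and independent $\zeta_t\sim\mathrm{Bernoulli}(q)$, set*

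$$h_t=(-1)^t\lambda e_1,\qquad c_t=\zeta_ts\big((-1)^t\phi\,e_1+\sqrt{1-\phi^2}\,\sigma_te_2\big)\qquad(t\le n).$$

*Then $\langle c_t,h_t\rangle=\alpha\|c_t\|^2$ for all $t$, and every algorithm has expected regret at least $R/6$.*

*Proof.* The identity follows from $\|c_t\|=\zeta_ts$. The cost $c_t$ is independent of $x_t$ and has mean $(-1)^t\mu e_1$, where $\mu=\alpha qs^2/\lambda$. Hence rounds $2j-1$ and $2j$, together with the move between them, have expected cost at least

$$\mathbb E\big[\psi(\|x_{2j}-x_{2j-1}\|)-\mu\|x_{2j}-x_{2j-1}\|\big]\ge-qs^2/r,$$

by Lemma 4.1(1) with $z=\lambda/(\alpha r)$. The expected total cost is therefore at least $-R^2/(2r)\ge-R/4$.

Since $\phi\le1/2$, Lemma 4.1(2) applied to $\sum_t\zeta_t\sigma_t$ gives $\mathbb E\|\sum_tc_t\|\ge\sqrt3R/4$. Finally, $(\sqrt3-1)/4\ge1/6$. □

This one construction yields both movement terms of $R_1$.

**Lemma 4.3.** *If $4\le r\le\sqrt T$ and $r<\max\{M,\rho(B,1/\alpha)\}$, then $\mathcal V\ge r/17$.*

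*Proof.* Suppose first that $r<M$. Then some $s\in[0,1]$ satisfies $\psi(\ell(s)/(\alpha r))>\max\{s^2/r,r/T\}$. Replacing $s$ by $\max\{s,r/\sqrt T\}$ preserves this inequality, so assume $s\ge r/\sqrt T$.

Take $q=1$ and $\lambda=\ell(s)\ge s$, and let $n$ be the largest even integer at most $r^2/(4s^2)$. Then $r^2/(8s^2)\le n\le T$, so $r/\sqrt8\le R\le r/2$. Every round is good, and Lemma 4.2 gives $\mathcal V\ge r/17$.

Now suppose $M\le r<\rho(B,1/\alpha)$. Then $B\psi(1/(\alpha r))>r$. On the other hand, the condition defining $M$ at $s=1$ gives $\psi(1/(\alpha r))\le1/r$. Hence $B>r^2$.

Let $n$ be the largest even integer at most $B$, and take $s=\lambda=1$ and $q=r^2/(4n)$. Then $1/n\le q\le r^2/B<r\psi(1/(\alpha r))\le1$ and $R=r/2$. At most $n\le B$ rounds are bad, so Lemma 4.2 gives $\mathcal V\ge r/12$. □

When movement is very expensive, the regret exceeds $\sqrt T$ despite the hints. For this we adapt the standard block construction for switching costs [10, 14].

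**Lemma 4.4.** *If $D=\min\{T,\rho(T,1)\}>10\sqrt T$, then $\mathcal V\ge D/71$.*

*Proof.* Fix $r$ with $10\sqrt T\le r<D$. Let $L$ be the largest even integer at most $r^2/(25T)$, so that $r^2/(50T)\le L\le T$. Form $k=\lfloor T/L\rfloor\ge T/(2L)$ blocks of $L$ rounds. In block $j$ use

$$h_t=(-1)^te_1,\qquad c_t=\tfrac12(-1)^te_1+\tfrac{\sqrt3}2\sigma_je_2 .$$

All rounds are good. The costs in a block sum to a mean-zero vector that is independent of the first point played in the block. Relative to staying at that point, a move of length $y$ inside the block saves at most $Ly$ and costs $\psi(y)$.

Since $\psi(1/r)>r/T\ge L/r$, Lemma 4.1(1) gives $\psi(y)-Ly\ge-L/r$. The expected total cost is thus at least $-TL/r\ge-\sqrt{LT}/5$. Meanwhile $\mathbb E\|\sum_tc_t\|\ge\frac{\sqrt3}4L\sqrt k\ge0.3\sqrt{LT}$. So $\mathcal V\ge0.1\sqrt{LT}\ge r/71$, and we let $r\uparrow D$. □

The remaining terms are present even without movement costs. The proof refines constructions from [2, 3, 13] and appears in the Appendix.

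**Lemma 4.5.** $\mathcal V\ge1/2$, *and* $\mathcal V=\Omega\big(\min\{\sqrt T,\ \sqrt{B/\alpha}+\alpha^{-1}\log(2+\alpha^2T)\}\big)$.

We can now assemble the lower bound.

**Theorem 4.6.** *For every $d\ge2$, convex movement cost $\psi$, $\ T\ge1$, $\ 0\le B\le T$, $\ \alpha\in(0,1]$, and $\max\{1,4\alpha^2\}\le\beta\le\infty$,*

$$\mathcal V=\Omega(\min\{R_0,R_1\}).$$

*Consequently, Algorithm 1 is minimax optimal up to an absolute constant for all these parameters at once.*

*Proof.* First let $\alpha\le1/2$. Lemmas 4.3 and 4.5 give $\mathcal V=\Omega(\min\{\sqrt T,R_1\})$, where $\mathcal V\ge1/2$ covers radii up to $4$. If $D\le10\sqrt T$, then $R_0\le11\sqrt T$ and we are done. Otherwise $R_0\le1.1D$, and Lemma 4.4 applies.

For $\alpha>1/2$, take the hard instances for $\alpha'=1/2$ and $\beta'=\beta/(4\alpha^2)\ge1$, and multiply all costs by $1/(2\alpha)\in[1/2,1)$. Rounds that were good for $(\alpha',\beta')$ become good for $(\alpha,\beta)$. Movement costs are nonnegative and unchanged, so the new regret is at least $1/(2\alpha)$ times the old one.

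It remains to compare the two values of $R_1$. We have $1/\alpha'\ge1/\alpha$ and $\min\{1,\sqrt{\beta'}s\}/\alpha'\ge\ell(s)/\alpha$. Also $2\log(2+T/4)\ge\log(2+T)$. Hence $R_1$ for $(\alpha',\beta')$ is at least half of $R_1$ for $(\alpha,\beta)$. □

**Remark (the case $\beta<1$).** The problems with parameters $(\alpha,\beta)$ and $(\alpha/\sqrt\beta,1)$ are equivalent. Indeed, the maps $h\mapsto h/\max\{\sqrt\beta,\|h\|\}$ and $h\mapsto\sqrt\beta\,h$ carry good rounds of either problem to good rounds of the other. Our theorems therefore determine the minimax regret for every $\beta\ge4\alpha^2$, though for $\beta<1$ this rescaling uses the value of $\beta$.

Some separation between $\beta$ and $\alpha^2$ is necessary for the lower bound. At $\beta=\alpha^2$ a good hint reveals $c_t$ exactly, and with $B=0$ and $\psi=0$ the regret can be made nonpositive.

**Remark (comparison with [5]).** For length hints we compare with Theorem 3.7 of [5]. The summary in its Theorem 3.9 displays a smaller power of $1/\alpha$, which cannot hold when $\alpha$ decays with $T$. For $\epsilon=\gamma=1$, $\beta=1/2$, $B=0$, and $\alpha=T^{-1/4}$, it would give $\tilde O(T^{1/4})$, whereas the minimax regret is $\Theta(\sqrt T)$.

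## 5 Conclusions

For every convex movement cost, the minimax regret of OLO with weak hints is $\Theta(\min\{R_0,R_1\})$. A deterministic algorithm attains this rate, and neither randomization nor advance access to the hints improves it by more than a constant factor. For nearly exact hints, $\alpha^2\le\beta<4\alpha^2$, our upper bound still applies, but we have not determined the tight rate.

## A Proof of Lemma 4.5

We discard the nonnegative movement cost. All three constructions use $h_t=e_1$ and

$$c_t=\xi_te_1+\sqrt{1-\xi_t^2}\,\sigma_te_2,\qquad|\xi_t|\le1/2.$$

A round with $\xi_t=\alpha$ is good.

**The term $1/\alpha$.** Following [3], take $\xi_t=\alpha$ for $n$ rounds. The algorithm's expected cost is at least $-\alpha n$. For $n=1$ this gives $\mathcal V\ge1-\alpha\ge1/2$. For $n\le\min\{T,1/(25\alpha^2)\}$, Lemma 4.1(2) gives $\mathcal V\ge\frac{\sqrt3}4\sqrt n-\alpha n\ge\sqrt n/5$. Together these show

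$$\mathcal V=\Omega(\min\{\sqrt T,1/\alpha\}).\tag{1}$$

**The term $\sqrt{B/\alpha}$.** As in [2], rare bad rounds cancel the drift of the good ones. Let $n=\min\{T,\lfloor B/(4\alpha)\rfloor\}$. Since $\mathcal V\ge1/2$, we may assume $n\ge2$.

For $t\le n$, independently set $\xi_t=-1/2$ with probability $p=2\alpha/(1+2\alpha)$, and $\xi_t=\alpha$ otherwise. Once $B$ bad rounds have occurred, use $\xi_t=\alpha$ for the rest of the $n$ rounds. Before this cutoff the conditional mean of $c_t$ is zero, and afterwards it is $\alpha e_1$.

A $\mathrm{Binomial}(n,p)$ variable has mean and variance at most $B/2$. By Chebyshev's inequality, the cutoff is reached with probability at most $2/B$. The algorithm's expected cost is therefore at least $-2\alpha n/B\ge-1/2$.

Conditioning on the $\xi_t$ and applying Lemma 4.1(2) gives $\mathbb E\|\sum_tc_t\|\ge\frac{\sqrt3}4\sqrt n$. Thus $2\mathcal V\ge\mathcal V+\frac12\ge\frac{\sqrt3}4\sqrt n$, and $\mathcal V=\Omega(\min\{\sqrt T,\sqrt{B/\alpha}\})$.

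**The logarithmic term.** If $\alpha^2T<1$, then (1) already gives $\mathcal V=\Omega(\sqrt T)$. Assume therefore that $\alpha^2T\ge1$. We hide a bias in the costs, as in the lower bound for curved domains in [13] (see also [7]).

Take $\xi_t=\alpha$ and write $b=\sqrt{1-\alpha^2}$. Draw $\mu\in[-\alpha,\alpha]$ with density $\omega(\mu)=\alpha^{-1}\cos^2(\pi\mu/(2\alpha))$. Given $\mu$, let the signs $\sigma_t$ now be independent with mean $\mu$.

We use the van Trees inequality [11]. For a smooth model on a finite sample space with Fisher information $I(\mu)$, and a smooth prior density $\omega$ vanishing at the ends of its interval, it states that every estimator satisfies

$$\mathbb E(\hat\mu-\mu)^2\ge\Big(\mathbb EI(\mu)+\int\frac{(\omega')^2}\omega\Big)^{-1}.$$

For $t-1$ signs, $I(\mu)=(t-1)/(1-\mu^2)\le\frac43(t-1)$, and the integral equals $\pi^2/\alpha^2$. Hence

$$\mathbb E(\hat\mu-\mu)^2\ge\frac1{10(t-1+\alpha^{-2})}.\tag{2}$$

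Let $\bar c=\alpha e_1+b\mu e_2$ and $u=-\bar c/\|\bar c\|$. For $\|x\|\le1$,

$$\langle\bar c,x-u\rangle=\|\bar c\|(1-\langle u,x\rangle)\ge\tfrac\alpha2\|x-u\|^2.$$

The second coordinate of $-u$ is $f(\mu)=b\mu/\sqrt{\alpha^2+b^2\mu^2}$. On $[-\alpha,\alpha]$ we have $f'(\mu)=b\alpha^2(\alpha^2+b^2\mu^2)^{-3/2}\ge1/(4\alpha)$.

Define $\hat\mu_t$ by projecting $-\langle x_t,e_2\rangle$ onto $f([-\alpha,\alpha])$ and applying $f^{-1}$. This estimator depends only on the first $t-1$ signs, and $\|x_t-u\|\ge|\hat\mu_t-\mu|/(4\alpha)$. By (2),

$$\mathbb E\mathcal R_T\ge\sum_{t=1}^T\mathbb E\langle\bar c,x_t-u\rangle\ge\frac1{320\alpha}\sum_{t=1}^T\frac1{t-1+\alpha^{-2}}\ge\frac{\log(1+\alpha^2T)}{320\alpha}\ge\frac{\log(2+\alpha^2T)}{640\alpha}.$$

Taking the largest of these lower bounds proves the lemma. □
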